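\documentclass[aps,pra,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,dsfont,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cb}{\mathbb{C}}
\newcommand{\Ux}{\mathrm{U}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}
\title{Elementary ancilla-free certification of unitaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Xie proved that $O(d^2/\eps)$ uses suffice to decide, with perfect completeness, whether an unknown $d$-dimensional unitary is equal to or $\eps$-far from a second unitary, known or unknown, and that no ancilla is needed when $\eps$ is small. We give a short proof without representation theory, in which the input is a random symmetric state and the key estimate is a telescoping sum. The resulting tester makes $O(d/\eps)$ uses and is ancilla-free for every $d$ and $\eps$.
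\end{abstract}

\maketitle

\section{Introduction}

To check that a quantum gate agrees with its specification, or with another gate, one should not have to learn the gate.
{\em Certification} asks only for this one bit of information, whereas {\em tomography} asks for a full description.
The survey \cite{MdW} gives the background.

In unitary certification a tester can apply an unknown unitary $U\in\Ux(d)$.
A second unitary $V\in\Ux(d)$ is either known or supplied as another black box.
Inverses and controlled versions of the boxes are not provided.
For the distance defined in~\eqref{eq:dist} below, we require two properties:

(1) (Perfect completeness) Whenever $\dist(U,V)=0$, the tester always accepts;

(2) (Soundness) Whenever $\dist(U,V)\ge\eps$, its acceptance probability is at most $1/3$.

\noindent
The cost is the number of uses of the boxes.
The tester is {\em ancilla-free} if its only quantum systems are the qudits that it sends through them.

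Comparing Choi states solves the problem with $O(\eps^{-2})$ uses and a reference system \cite{MdW,Wang}.
Xie \cite{Xie} (see also \cite{Xie21}) obtained $O(d^2/\eps)$ uses by letting a multiplicity space of the Schur--Weyl decomposition serve as the reference, as in \cite{CDS}.
That proof applies the Weyl character formula to a staircase partition and estimates a product of $\binom d2$ ratios of sines.
It then removes the ancilla, for small $\eps$, by comparing the dimensions of irreducible representations of the unitary and symmetric groups.

Later work gives a second route, through tomography.
Haah, Kothari, O'Donnell and Tang \cite{HKOT} learn a unitary adaptively with $O(d^2/\eps)$ uses and no ancilla; see \cite{HLY,ZWYZ} for nonadaptive algorithms.
This route solves a harder problem, and comparing the estimates gives two-sided error.
Certification against a known unitary in diamond distance is settled in several access models in \cite{JO,CWZ}, and we claim no new query bound for known $V$.
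In that setting one can apply $V^\dagger$ between uses of $U$, which is not possible for two black boxes.
The optimal comparison of two black boxes is found in \cite{HSM}, for Haar-random rather than worst-case unitaries.

Here we prove Xie's theorem with no reference system at all, external or internal.
The tester sends the same random state of the symmetric subspace through $U^{\otimes n}$ and $V^{\otimes n}$ and compares the outputs.
Their overlap is governed by the sum of all monomials of degree $n$ in the eigenvalues of $U^\dagger V$, and this sum telescopes like a geometric series.
The ingredients have earlier sources.
Random symmetric states were proposed as metrological probes by Oszmaniec {\em et al.}\ \cite{OAG}, who showed that their Fisher information has Heisenberg scaling.
Random-phase vectors are a standard tool for estimating traces \cite{IE}.
The telescoping identity is the classical divided-difference recursion for complete homogeneous polynomials.
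Our contribution is to observe that together they prove the theorem, with $d$ in place of $d^2$ and with no restriction on $\eps$.

\section{Testing equality with symmetric states}

Throughout, $d\ge2$ and $0<\eps\le1$.
As in \cite{MdW,Xie}, we use the distance
\begin{equation}\label{eq:dist}
\dist(U,V)=\sqrt{1-\frac{|\tr U^\dagger V|^2}{d^2}}\,,
\end{equation}
which vanishes exactly when $U$ and $V$ differ by a phase.
Put $W:=U^\dagger V$ and let $x_1,\dots,x_d$ be its eigenvalues.
Since $|x_i|=1$, expanding the squares gives
\begin{equation}\label{eq:spread}
\frac1{d^2}\sum_{i,j=1}^d|x_i-x_j|^2=2-\frac{2|\tr W|^2}{d^2}=2\dist(U,V)^2\,.
\end{equation}

Let $\Sc\subseteq(\Cb^d)^{\otimes n}$ be the subspace of vectors fixed by all permutations of the $n$ qudits.
It is invariant under $W^{\otimes n}$, and we write $W_\Sc$ for the restriction, which is unitary.
Every orthonormal basis $v_1,\dots,v_d$ of $\Cb^d$ yields an orthonormal basis of $\Sc$: for each tuple $k=(k_1,\dots,k_d)$ of nonnegative integers with sum $n$, take the normalized sum of the products $v_{i_1}\otimes\cdots\otimes v_{i_n}$ in which each $v_i$ occurs $k_i$ times.
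If the $v_i$ are eigenvectors of $W$, this vector is an eigenvector of $W_\Sc$ with eigenvalue $x^k:=x_1^{k_1}\cdots x_d^{k_d}$.
Hence
\begin{equation}\label{eq:trace}
D:=\dim\Sc=\binom{n+d-1}{d-1}\ge n+1\,,\qquad \tr W_\Sc=\sum_k x^k\,.
\end{equation}
All sums over $k$ run over tuples with sum $n$.

For a qubit the trace is a geometric series, so $(x_1-x_2)\tr W_\Sc=x_1^{n+1}-x_2^{n+1}$.
The same multiplication works in every dimension.

\begin{lem}\label{lem:trace}
If $\dist(U,V)\ge\eps$, then for every $n\ge1$,
\[
\frac{|\tr W_\Sc|}{D}\le\frac{\sqrt2\,d}{n\eps}\,.
\]
\end{lem}

\begin{proof}
By~\eqref{eq:spread} we can label the eigenvalues so that $|x_1-x_2|\ge\sqrt2\,\eps$.
By~\eqref{eq:trace}, $x_1\tr W_\Sc$ is the sum of all monomials of degree $n+1$ that contain $x_1$, and $x_2\tr W_\Sc$ is the sum of those that contain $x_2$.
The monomials containing both cancel in the difference, which leaves
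\[
(x_1-x_2)\tr W_\Sc=x_1\sum_{k:\,k_2=0}x^k\;-\;x_2\sum_{k:\,k_1=0}x^k\,.
\]
Each sum on the right has $\binom{n+d-2}{d-2}=\frac{d-1}{n+d-1}D\le dD/n$ terms, all of modulus one.
Therefore $\sqrt2\,\eps\,|\tr W_\Sc|\le 2dD/n$.
\end{proof}

\begin{thm}\label{thm:main}
Let $U\in\Ux(d)$ be unknown, and let $V\in\Ux(d)$ be known or unknown.
There is an ancilla-free tester that always accepts if $\dist(U,V)=0$, accepts with probability less than $1/3$ if $\dist(U,V)\ge\eps$, and uses each unknown unitary at most $2\lceil 6d/\eps\rceil=O(d/\eps)$ times, in parallel.
\end{thm}

\begin{proof}
Take $n=\lceil6d/\eps\rceil\ge12$ and fix any orthonormal basis $\ket{e_1},\dots,\ket{e_D}$ of $\Sc$.
The tester draws $z_1,\dots,z_D$ independently and uniformly from $\{\pm1,\pm\mathrm{i}\}$ and uses the input state
\[
\ket\psi=\frac1{\sqrt D}\sum_{a=1}^D z_a\ket{e_a}\,.
\]
Let $F:=\E\,|\bra\psi W_\Sc\ket\psi|^2$ be the mean squared overlap of $U^{\otimes n}\ket\psi$ and $V^{\otimes n}\ket\psi$.

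If $V$ is known, the tester measures $U^{\otimes n}\ket\psi$ in an orthonormal basis containing $V^{\otimes n}\ket\psi$ and accepts on that outcome.
It accepts with probability $F$.
If $V$ is unknown, it applies the swap test \cite{BCWdW} to $U^{\otimes n}\ket\psi\otimes V^{\otimes n}\ket\psi$.
That is, it measures the operator exchanging the two registers, and obtains $+1$ with probability $(1+F)/2$.
It does this twice, with fresh phases, and accepts if both outcomes are $+1$, which has probability $(1+F)^2/4$.

If $\dist(U,V)=0$, then $W$ is a phase, so $F=1$ and both testers always accept.

Suppose that $\dist(U,V)\ge\eps$.
Writing $w_{ab}:=\bra{e_a}W_\Sc\ket{e_b}$, we have
\[
D\,\bra\psi W_\Sc\ket\psi=\tr W_\Sc+\sum_{a\ne b}\bar z_az_b\,w_{ab}\,.
\]
Because $\E z_a=\E z_a^2=0$, the random variables $1$ and $\bar z_az_b$ ($a\ne b$) are orthonormal.
Because $W_\Sc$ is unitary, $\sum_{a,b}|w_{ab}|^2=D$.
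Using Lemma~\ref{lem:trace} and $D\ge n+1$, we obtain
\[
F=\frac{|\tr W_\Sc|^2+\sum_{a\ne b}|w_{ab}|^2}{D^2}
\le\frac{2d^2}{n^2\eps^2}+\frac1D
\le\frac1{18}+\frac1{13}<\frac17\,.
\]
The two acceptance probabilities are thus below $1/7$ and $16/49$, and both numbers are less than $1/3$.
\end{proof}

Theorem~\ref{thm:main} contains the $O(d^2/\eps)$ theorem of \cite{Xie}, and the case $d=2$ gives the two qubit theorems proved there.
The swap test does not conceal an ancilla, although it is usually drawn with a control qubit.
The exchange of the two registers is a tensor product of $n$ two-qudit swaps, so one can measure each pair of qudits in an eigenbasis of its swap and multiply the $n$ signs (cf.\ \cite{GECP}).

The tester uses classical randomness to choose its input, while the input in \cite{Xie} is fixed.
The Appendix, which is not needed for Theorem~\ref{thm:main}, shows that the randomness can be removed at the price of $d$ more uses per run.
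Like \cite{Xie}, we have counted only uses of the unitaries, and not the gates needed to prepare and measure states.
Lemma~\ref{lem:trace} exploits a single pair of eigenvalues, and we do not claim that its dependence on $d$ is optimal.

\appendix
\section{Certification with a fixed input state}

This appendix combines Lemma~\ref{lem:trace} with the idea of \cite{CDS,Xie} of entangling a representation with its multiplicity space.
We use the following textbook form of Schur--Weyl duality \cite[Lectures 4, 6 and 15]{FH}.
There is an orthogonal decomposition $(\Cb^d)^{\otimes N}=\bigoplus_\lambda\Hc_\lambda\otimes\Kc_\lambda$, over partitions $\lambda$ of $N$ with at most $d$ parts, in which $W^{\otimes N}=\bigoplus_\lambda W_\lambda\otimes\mathds{1}$ for all $W\in\Ux(d)$.
The dimension of $\Kc_\lambda$ is the number of standard Young tableaux of shape $\lambda$.
The partition $(n,0,\dots,0)$ gives the representation $W_\Sc$, and adding $1$ to all $d$ parts of a partition multiplies the representation by $\det W$.

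\begin{prop}\label{prop:hook}
For every $n\ge1$ there is a unit vector $\ket\phi\in(\Cb^d)^{\otimes(n+d)}$ such that, for all $W\in\Ux(d)$,
\[
\bra\phi W^{\otimes(n+d)}\ket\phi=\det W\cdot\frac{\tr W_\Sc}{D}\,.
\]
\end{prop}

\begin{proof}
Take the hook $\lambda=(n+1,1,\dots,1)$ with $d$ parts.
Then $W_\lambda\cong(\det W)\,W_\Sc$, so $\dim\Hc_\lambda=D$.
A standard tableau of this shape has $1$ in its corner and is specified by choosing which $d-1$ of the other $n+d-1$ entries lie in the first column.
Hence $\dim\Kc_\lambda=\binom{n+d-1}{d-1}=D$ as well.
A maximally entangled state $\ket\phi\in\Hc_\lambda\otimes\Kc_\lambda$ therefore satisfies $\bra\phi W_\lambda\otimes\mathds{1}\ket\phi=\tr W_\lambda/D$.
\end{proof}

Now run the testers of Theorem~\ref{thm:main} on $n+d$ qudits, with $n=\lceil6d/\eps\rceil$ and with $\ket\phi$ in place of $\ket\psi$.
The squared overlap of the outputs is $1$ if $\dist(U,V)=0$, and by Lemma~\ref{lem:trace} it is at most $1/18$ if $\dist(U,V)\ge\eps$.
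Perfect completeness and soundness follow as before, with $O(d/\eps)$ uses and no ancilla.
For $d=2$, the state $\ket\phi$ is the qubit input state of \cite{Xie}.

\end{document}
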